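\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A short proof of the variance bounds for the balance heuristic
with random proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When importance points come from proposals picked at random from a large pool,
they can be weighted using the whole pool or only the proposals that were
picked. The first choice gives the Rao-Blackwellized estimator and the second
gives the cheaper balance heuristic. A theorem of Medina-Aguayo and Everitt
states that, with $N$ points and proposal densities bounded above and below,
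the cheaper choice raises the relative variance by at most $O(N^{-2})$ and
lowers it by at most $O(N^{-1})$. We prove this in a few lines, by drawing one
additional label and using symmetry. The constants are explicit, and the same
argument covers Gaussian proposals. An example shows that neither rate can be
improved, and that the values of the constants in the original proof need to be
corrected.
\end{abstract}

\section{Introduction}

Normalising constants, such as the evidence of a Bayesian model, are often
estimated by importance sampling. Since one proposal seldom covers a
complicated target, it is common to use several and to combine their draws with
the balance heuristic of \citet{VG1995}; see also \citet{OZ2000}. If there are
many more proposals than draws, the proposal for each draw can be chosen at
random. The resulting estimator appears as scheme R2 in \citet{Elvira2019} and,
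for a continuum of proposals, as stochastic multiple importance sampling in
\citet{West2020}. Its natural competitor is the Rao-Blackwellized estimator,
which evaluates every available proposal at every point.

Theorem~1 of \citet{ME2019} bounds the difference between the variances of
these two estimators from both sides. The only earlier proof we know is the
original one, which replaces a sum of proposal densities by their geometric
mean and then estimates $N$th powers of fractional moments. Here we give a
proof that works directly with the sum. It consists of the usual variance
formula followed by two one-line chains of inequalities.

The ingredients have precedents. For equally likely proposals the variance
formula is given in \citet{Elvira2019} and \citet[Proposition~2]{ME2022}, and
it is also the starting point of \citet{ME2019}. The last two papers both use
the lower bound in \eqref{eq:B} below; \citet{ME2022} do so to compare the
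balance heuristic with weighting each point by its own proposal alone. Our main
step, bounding an expected reciprocal by adding one independent observation, is
a scalar version of an exchangeability argument used for ridge regression by
\citet[Lemma~2]{MR2022}, who credit \citet{MG2022}. What we contribute is the
observation that this device, together with a bound on the conditional means,
replaces all the analytic estimates of the original proof. No result from these
papers is assumed.

Section~\ref{sec:main} defines the estimators and states the theorem.
Section~\ref{sec:sharp}, which the proof does not use, examines the rates and
the constants. Section~\ref{sec:disc} compares the two arguments, and
Appendix~1 contains the proofs.

\section{The balance heuristic and its variance}\label{sec:main}

\subsection{Overview of the estimators}

Let $\pi=\tilde\pi/Z$ and $q_1,\dots,q_K$ be probability densities with respect
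to a measure $\mu$ on a space $\mathcal X$, where $Z$ is the constant to be
estimated. All integrals are over $\mathcal X$ with respect to $\mu$. Given a
distribution $\alpha$ on $\{1,\dots,K\}$, draw independent pairs $(L_n,X_n)$,
$n=1,\dots,N$, with $L_n\sim\alpha$ and $X_n\mid L_n\sim q_{L_n}$. Write
\[
\psi(x)=\sum_{l=1}^K\alpha(l)q_l(x),\qquad S(x)=\sum_{n=1}^N q_{L_n}(x),
\]
so that each $X_n$ has density $\psi$ and $E(S(x))=N\psi(x)$. The balance
heuristic and Rao-Blackwellized estimators are
\[
\widehat Z_{BH}=\sum_{n=1}^N\frac{\tilde\pi(X_n)}{S(X_n)},\qquad
\widehat Z_{RB}=\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\psi(X_n)}.
\]
We set
\[
\Delta_N=\var\bigl(\widehat Z_{BH}/Z\bigr)-\var\bigl(\widehat Z_{RB}/Z\bigr),
\qquad M=\int\frac{\pi^2}{\psi},
\]
and assume $M<\infty$. Any statement about $\Delta_N$ presupposes this: when
$M=\infty$ both variances are infinite, as the proof below shows.

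\subsection{Variance bounds via an additional label}

The last sentence of the following result is Theorem~1 of \citet{ME2019}. The
proof is in Appendix~1.

\begin{theorem}\label{thm:main}
Assume that $0<C_-\le q_l(x)\le C_+<\infty$ for all $l$ and $x$, and let
$\kappa=C_+/C_-$. Then, for every $\alpha$ and every $N\ge1$,
\[
-\frac{\kappa-1}{N}\le\Delta_N\le\frac{(\kappa-1)M}{N(N+1)}.
\]
In particular, $-\tilde C_-/N\le\Delta_N\le\tilde C_+/N^2$ with the positive
constants $\tilde C_-=\kappa$ and $\tilde C_+=\kappa M$.
\end{theorem}

The work lies in showing that $E(\psi/S)$ exceeds $1/N$ by only $O(N^{-2})$.
To see why it does, regard the numerator $\psi$ as the mean of $q_{L_0}$, for
one more label $L_0$. Adding $q_{L_0}$ to the denominator changes the ratio by
a factor of at most $1+\kappa/N$, and the new ratio has mean exactly $1/(N+1)$
by symmetry.

\begin{remark}
Since $C_+^{-1}\int\pi^2\le M\le C_-^{-1}\int\pi^2$, both constants can be
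chosen independently of $K$ and $\alpha$.
\end{remark}

\begin{remark}\label{rem:local}
Only ratios of proposals at the same point matter. If the proposals are
positive and $q_i(x)\le\kappa(x)q_j(x)$ for all $i$, $j$ and $x$, the same
proof gives
\[
-\frac1N\int(\kappa-1)\pi\le\Delta_N
\le\frac1{N(N+1)}\int(\kappa-1)\frac{\pi^2}{\psi}
\]
whenever these integrals are finite. The only changes are to use
$\int\kappa\pi$ in place of $\kappa$ in \eqref{eq:B}, and $\kappa(x)$ in
\eqref{eq:A}.
\end{remark}

\begin{example}[Gaussian proposals]
The experiments of \citet{ME2019} use a standard Gaussian target and Gaussian
proposals with variance $2$ and means in a bounded interval, say $[-b,b]$.
These proposals have no positive lower bound, so Theorem~\ref{thm:main} does
not apply. Remark~\ref{rem:local} does, with $\kappa(x)=\exp(b|x|+b^2/4)$.
Since $\psi(x)\ge(4\pi)^{-1/2}\exp\{-(|x|+b)^2/4\}$, both integrals are bounded
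uniformly in $K$ and $\alpha$.
\end{example}

\section{Accuracy of the bounds}\label{sec:sharp}

\subsection{Rates}

A single family of proposals attains both rates, as the next result shows. Its
proof is also in Appendix~1.

\begin{proposition}\label{prop:sharp}
Let $\mathcal X=\{1,\dots,K\}$ with counting measure and $K\ge2$, let $\alpha$
be uniform, and let
\[
q_l(x)=\frac12\,\mathbf 1(x=l)+\frac1{2K},
\]
so that $\psi\equiv1/K$ and we may take $\kappa=K+1$.
\begin{itemize}
\item[(a)] If $\pi$ is a point mass, then $N\Delta_N\to-(K-1)/4$ as
$N\to\infty$.
\item[(b)] If $\pi=\psi$, then $M=1$ and
$\liminf_{N\to\infty}N^2\Delta_N\ge(K-1)/8$.
\end{itemize}
\end{proposition}

Thus neither power of $N$ in Theorem~\ref{thm:main} can be improved, and both
constants must grow linearly with $\kappa$. Part (a) also shows that
$\tilde C_-$ cannot be zero in general, a point left open in
\citet[Remark~2]{ME2019}.

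\subsection{Constants}

The original theorem asserts only that suitable constants exist, but its proof
arrives at the expressions
\begin{equation}\label{eq:old}
\tilde C_-=C_+^2\max\{C_-^{-1},C_+\}^{2/N}-1,\qquad
\tilde C_+=M\kappa^{1/N}\log\kappa.
\end{equation}
To obtain constants free of $N$ one takes their largest values, at $N=1$. These
are at least $\kappa^2-1\ge\kappa-1$ and $M\kappa\log\kappa\ge M(\kappa-1)$
respectively, so Theorem~\ref{thm:main} implies the resulting bounds. With the
dependence on $N$ retained, the values in \eqref{eq:old} are not valid.

\begin{example}[Counterexample to \eqref{eq:old}]
Take $K=33$ in Proposition~\ref{prop:sharp}(b), with $C_-=1/66$ and
$C_+=34/66$. The second expression in \eqref{eq:old} would give
$\limsup N^2\Delta_N\le\log34<4$, whereas $\liminf N^2\Delta_N\ge4$. The first
would give $\liminf N\Delta_N\ge1-C_+^2>0$, whereas $\limsup N\Delta_N\le0$ by
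Theorem~\ref{thm:main}.
\end{example}

\section{Discussion}\label{sec:disc}

The two proofs share the variance formula \eqref{eq:var}. From there, the
original treats each bound by the inequality of arithmetic and geometric means,
a factorisation over the labels and a mean value estimate, with H\"older's
inequality as a further step for the lower bound. In our proof both bounds
follow from the single inequality $q_l\le\kappa S/N$, and no fractional powers,
logarithms or expansions occur.

Avoiding the geometric mean also closes a gap. The mean value theorem gives
$N(y^{1/N}-1)=y^p\log y$ for some $p\in(0,1/N)$, while the original argument
has $p\log y$ at this step, which is the source of \eqref{eq:old}. Correcting
that step would not recover the rate $N^{-2}$. Indeed, by Jensen's inequality,
\[
E\Bigl(\psi\prod_{n=1}^Nq_{L_n}^{-1/N}\Bigr)
\ge\exp\Bigl\{E\Bigl(\log\frac{\psi}{q_{L_1}}\Bigr)\Bigr\},
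\]
and the right-hand side is free of $N$ and exceeds $1$ wherever $q_{L_1}(x)$
has positive variance. The geometric mean therefore loses a fixed factor in the
estimate of $E(N\psi/S)$, while the additional label loses at most the factor
$1+(\kappa-1)/(N+1)$.

\appendix
\section*{Appendix 1: Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Given the labels, the terms $\pi(X_n)/S(X_n)$ of $\widehat Z_{BH}/Z$ are
independent, with means $\xi_n=\int\pi q_{L_n}/S$ and second moments
$\int\pi^2q_{L_n}/S^2$. By the definition of $S$, the means sum to $1$ and the
second moments sum to $\int\pi^2/S$. The conditional mean of
$\widehat Z_{BH}/Z$ is thus constant, so its variance is its expected
conditional variance. Also, $\widehat Z_{RB}/Z$ is an average of $N$
independent terms with mean $1$ and second moment $M$. Hence
\begin{equation}\label{eq:var}
\var\bigl(\widehat Z_{BH}/Z\bigr)
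=\int\frac{\pi^2}{\psi}E\Bigl(\frac{\psi}{S}\Bigr)
-E\Bigl(\sum_{n=1}^N\xi_n^2\Bigr),\qquad
\var\bigl(\widehat Z_{RB}/Z\bigr)=\frac MN-\frac1N.
\end{equation}
We compare these term by term, using that $q_l\le C_+\le\kappa S/N$ for
every $l$.

The $\xi_n$ lie in $[0,\kappa/N]$ and sum to $1$. With the Cauchy--Schwarz
inequality on the left, this gives
\begin{equation}\label{eq:B}
\frac1N\le\sum_{n=1}^N\xi_n^2\le\frac{\kappa}{N}.
\end{equation}

Now fix $x$ and draw an independent label $L_0\sim\alpha$. The $N+1$ ratios
$q_{L_n}/(S+q_{L_0})$, $n=0,\dots,N$, are identically distributed and sum to
$1$, so each has mean $1/(N+1)$. Moreover $S+q_{L_0}\le(1+\kappa/N)S$. With
Jensen's inequality on the left, this gives
\begin{equation}\label{eq:A}
\frac1N\le E\Bigl(\frac{\psi}{S}\Bigr)=E\Bigl(\frac{q_{L_0}}{S}\Bigr)
\le\Bigl(1+\frac{\kappa}{N}\Bigr)E\Bigl(\frac{q_{L_0}}{S+q_{L_0}}\Bigr)
=\frac1N+\frac{\kappa-1}{N(N+1)}.
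\end{equation}

Substituting \eqref{eq:B} and \eqref{eq:A} into \eqref{eq:var} yields
$-(\kappa-1)/N\le\Delta_N\le(\kappa-1)M/\{N(N+1)\}$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Take the labels from one infinite independent sequence, so that $S/N\to\psi$
almost surely. For each $x$, the variable
$q_{L_1}(x)/\psi(x)=\{K\,\mathbf 1(L_1=x)+1\}/2$ has mean $1$ and variance
$(K-1)/4$.

(a) By \eqref{eq:var}, \eqref{eq:A} and the symmetry of the labels,
$N\Delta_N=1-E\{(N\xi_1)^2\}+O(N^{-1})$. If $\pi$ is the point mass at $x$,
then $N\xi_1=Nq_{L_1}(x)/S(x)$ is at most $\kappa$ and tends almost surely to
$q_{L_1}(x)/\psi(x)$. Bounded convergence gives the limit.

(b) For a function $f$ and a density $q$, write
$V_q(f)=\min_{c\in\mathbb R}\int(f-c)^2q$ for the variance of $f$ under $q$.
Since $q_l\ge\psi/2$, we have $V_{q_l}(f)\ge V_\psi(f)/2$. When $\pi=\psi$ the
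estimator $\widehat Z_{RB}$ is constant, so $\Delta_N$ is the expected
conditional variance of $\widehat Z_{BH}/Z$. Therefore
\[
N^2\Delta_N=N^2E\Bigl\{\sum_{n=1}^NV_{q_{L_n}}(\psi/S)\Bigr\}
\ge\frac{N^3}{2}E\{V_\psi(\psi/S)\}=\frac12E\{V_\psi(H_N)\},
\]
where
\[
H_N=\sqrt N\Bigl(1-\frac{N\psi}{S}\Bigr)
=\frac{S-N\psi}{\sqrt N\,\psi}\cdot\frac{N\psi}{S}.
\]
By the central limit theorem in $\mathbb R^K$ and Slutsky's lemma, $H_N$
converges in distribution to a centred Gaussian vector $H$ with the same
covariance matrix as $q_{L_1}/\psi$. As $\int(q_{L_1}/\psi)\psi=1$ is constant,
$\int H\psi=0$ almost surely, and so
$E\{V_\psi(H)\}=\int E(H^2)\psi=(K-1)/4$. Finally, $V_\psi$ is continuous and
nonnegative, so the portmanteau theorem gives
$\liminf E\{V_\psi(H_N)\}\ge(K-1)/4$.
\end{proof}

\end{document}
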